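# Provable Rank Reduction by Arbitrary Observable Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive relational models explain a graph by a low-rank factorization plus a weighted sum of observable patterns. The patterns are meant to lower the rank, but the objective is nonconvex, and existing guarantees restrict the patterns or the data. We show that the reduction can always be realized efficiently, up to a factor that does not depend on the number of entities. Suppose that each relation uses one of $J$ sets of $P$ arbitrary patterns. We give a deterministic polynomial-time algorithm that comes within a factor $1+\varepsilon$ of the global optimum at rank $r$, using rank $O((P+1)\,r\,(1/\varepsilon+\log J))$. A randomized version takes time linear in the number of entities and nonzero entries. Achieving a rank overhead below $P$ is NP-hard in general. As consequences we obtain worst-case guarantees for affine rank minimization and for least squares with interactive fixed effects, and a relative-error algorithm for low-rank approximation with few missing entries per column.

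## 1 Introduction

Factorization models need a high rank on some very simple relations. Nickel, Jiang and Tresp [18] showed that every nontrivial strongly connected component costs at least one latent dimension. Their remedy, the *additive relational effects* model (ARE), adds a weighted sum of observable patterns, such as path counts, to the factorization. They fitted both parts by alternating least squares and observed much smaller ranks. This leaves a basic question open: if the patterns make a low rank possible, can a model of low rank be found?

The same question arises in other fields. Without noise and for a single relation, it is affine rank minimization. With noise, it is least squares with interactive fixed effects [2], whose objective can have several local minima [16]. Positive results are of three kinds:

- Nuclear-norm relaxations succeed under restricted isometry or related conditions on the patterns [20, 16].
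- Special patterns, such as row and column effects, can be projected out [8].
- Missing entries, which are patterns with a single nonzero, can be handled with *additive* error in polynomial time [17]. Relative error is available in time exponential in the rank and in the complexity of the mask [19].

For arbitrary patterns, the exact problem is complete for the existential theory of the reals [14]. Over fields of characteristic two, it is NP-hard to approximate within any constant [10]. The closest worst-case algorithm that we know is the $O(P/\log P)$-approximation for the nearest codeword problem [3], which concerns noiseless diagonal matrices over a finite field. Sketches for parameter-dependent matrices [13] approximate each member of a family, but do not search it for the best member.

To our knowledge, we give the first polynomial-time algorithm with a relative-error guarantee for arbitrary patterns and arbitrary noise. Its rank overhead is governed by the number of patterns available to *one* relation, however many weights the whole model has.

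Section 2 states the results and identifies a condition under which a latent space competes with every model of rank $r$. Section 3 gives an algorithm that reaches this condition, and section 4 derives applications.

**Preliminaries** We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. The orthogonal projections onto a subspace $U\subseteq\mathbb R^N$ and onto its complement are $\Pi_U$ and $\Pi_U^\perp$. We use repeatedly that, for $H\succ0$,

$$Y^\top HY\preceq tI\iff YY^\top\preceq tH^{-1}, \tag{1}$$

since both sides say $\|H^{1/2}Y\|^2\le t$.

**Definition 1.** *An* instance *consists of relations $X_1,\dots,X_K\in\mathbb R^{N\times N}$, partitioned into nonempty groups $\mathcal K_1,\dots,\mathcal K_J$, and of patterns $M_{j1},\dots,M_{jP}\in\mathbb R^{N\times N}$ for each group $j$. For weights $W\in\mathbb R^{K\times P}$ with rows $w_k$, the* residual *of relation $k\in\mathcal K_j$ is $E_k(W)=X_k-\sum_p w_{kp}M_{jp}$.*

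The model of [18] has $J=1$. For $J=K$, every relation has its own rules. ARE approximates $E_k(W)$ by $AR_kA^\top$ with a shared factor $A$. If $A$ has column space $U$, the best $R_k$ leaves the loss $\ell(U,E_k(W))$, where

$$\ell(U,E)=\|E-\Pi_UE\,\Pi_U\|_F^2 .$$

We also treat the *one-sided* model $E_k(W)\approx AB_k^\top$, with $\ell(U,E)=\|\Pi_U^\perp E\|_F^2$. There the matrices of a group may have any common number of columns. To cover both models, put $\bar E=[E\;\;E^\top]$ for ARE and $\bar E=E$ for the one-sided model.

**Definition 2.** *For $\eta>0$, the* objective *and its optimum at rank $r$ are*

$$f(U,W)=\sum_{k=1}^K\Big(\ell(U,E_k(W))+\eta\,(1+\|w_k\|^2)\Big),\qquad \mathrm{OPT}_r=\min_{\dim U\le r,\;W}f(U,W).$$

Up to the constant $\eta K$, this is the objective of [18] with a ridge penalty on $W$ only. All runtimes depend polynomially on $\log(1/\eta)$, so $\eta$ may be exponentially small.

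## 2 On the Approximability of Additive Factorizations

The usual methods can fail with a single pattern. Let $X$ be the *marriedTo* relation on $N$ persons, all of whom are in couples except the first. Let $M$ equal $X$ except that $m_{11}=N$. The singular values of $X-wM$ are $N|w|$, once, and $|1-w|$, with multiplicity $N-1$. Thus $w=1$ reduces the rank to one.

The nuclear norm, however, is minimized at $w=0$, where the rank is $N-1$. Extra latent dimensions do not rescue local search either. Take any rank $d\le N-2$ and put $m=N-1-d$. Near $w_0=m/(N^2+m)$, the best loss at rank $d$ is $N^2w^2+m(1-w)^2$. Hence $w_0$ is a strict local minimum, with loss at least $m/2$.

Our main theorem shows that such failures are always avoidable.

**Theorem 1.** *Given a rational instance, an integer $1\le r\le N$ and rationals $\varepsilon\in(0,1]$ and $\eta>0$, a deterministic polynomial-time algorithm computes $U$ and $\hat W$ with*

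$$f(U,\hat W)\le(1+\varepsilon)\,\mathrm{OPT}_r,\qquad \dim U=O\big((P+1)\,r\,(1/\varepsilon+\log J)\big).$$

*This holds for ARE and for the one-sided model. For ARE, a randomized version achieves the same with probability $1-\delta$ in*

$$(N+\mathrm{nnz})\cdot\mathrm{poly}\big(K,P,r,1/\varepsilon,\log(\tau/\eta),\log(1/\delta)\big)$$

*arithmetic operations. Here $\mathrm{nnz}$ counts the nonzero input entries, and $\tau=2\sum_k\|X_k\|_F^2+2\sum_{j,p}\|M_{jp}\|_F^2+\eta(K+P)$.*

In this generality, the linear dependence on $P$ cannot be avoided. We prove the following in supplementary material A.2.

**Theorem 2.** *Fix $P\ge2$, $\alpha\ge1$ and $\delta\in(0,1)$. It is NP-hard to compute $U$ and $\hat W$ with $\dim U\le(P-\delta)r$ and $f(U,\hat W)\le\alpha\,\mathrm{OPT}_r$.*

The proof of theorem 1 does not search over weights. It builds one matrix $F$ that dominates a whole ellipsoid of residuals for each group, and takes $U$ from the large eigenvalues of $F$. We begin with the two properties of the loss that we need.

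**Lemma 1.** *Let $U$ and $V$ be subspaces with $\dim V\le r$.*

*(a) $\ell(U,E)\le\|\Pi_U^\perp\bar E\|_F^2\le2\,\ell(U,E)$.*

*(b) Every finite family of matrices $E_k$ satisfies*

$$\sum_k\ell(U,E_k)\le\sum_k\ell(V,E_k)+r\,\Big\|\Pi_U^\perp\Big(\sum_k\bar E_k\bar E_k^\top\Big)\Pi_U^\perp\Big\|.$$

*Proof.* Part (a) is trivial in the one-sided model. For ARE, split $E$ into four blocks along $U\oplus U^\perp$. The loss counts three of them. The middle expression counts the same three, one of them twice.

For (b), let $\Theta=\Pi_{U+V}-\Pi_U$. This is a projection of rank at most $r$ with range in $U^\perp$. For ARE,

$$\ell(U,E)-\ell(U+V,E)=\|\Theta E\,\Pi_{U+V}\|_F^2+\|\Pi_UE\,\Theta\|_F^2\le\|\Theta\bar E\|_F^2 .$$

In the one-sided model the difference equals $\|\Theta\bar E\|_F^2$. Now use $\ell(U+V,E)\le\ell(V,E)$, sum over $k$, and bound the trace of a rank-$r$ matrix by $r$ times its norm. □

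The next lemma lets all relations of a group together count as one extra pattern. Consider a group of $n$ relations. For its weights $W\in\mathbb R^{n\times P}$, put

$$c(W)=\begin{bmatrix}I_n\\-W^\top\end{bmatrix}.$$

For a matrix $G\succ0$ with diagonal blocks of sizes $n$ and $P$, define

$$S=G_{11}-G_{12}G_{22}^{-1}G_{21},\qquad g(G)=\operatorname{tr}S,\qquad G^\sharp=G+\begin{bmatrix}g(G)I_n-S&0\\0&0\end{bmatrix}.$$

**Lemma 2.** *Let $e(W)=\operatorname{tr}\big(c(W)^\top G\,c(W)\big)$. Then:*

*(a) $\min_We(W)=g(G)$.*

*(b) $c(W)c(W)^\top\preceq e(W)\,(G^\sharp)^{-1}$ for every $W$.*

*(c) $\operatorname{tr}\big(G(G^\sharp)^{-1}\big)=P+1$.*

*(d) The maps $G\mapsto g(G)$ and $G\mapsto G^\sharp$ preserve order and commute with positive scalings, and $G\preceq G^\sharp\preceq2\operatorname{tr}(G)\,I$.*

*Proof.* With $L=\begin{bmatrix}I&0\\G_{22}^{-1}G_{21}&I\end{bmatrix}$ and $g=g(G)$, we have

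$$G=L^\top\operatorname{diag}(S,G_{22})\,L,\qquad G^\sharp=L^\top\operatorname{diag}(gI,G_{22})\,L .$$

This gives (c). Put $\Delta=G_{22}^{-1}G_{21}-W^\top$. Then $e(W)=g+\operatorname{tr}(\Delta^\top G_{22}\Delta)$, which gives (a). Moreover,

$$c(W)^\top G^\sharp c(W)=gI+\Delta^\top G_{22}\Delta\preceq e(W)I,$$

so (b) follows from (1).

For (d), write $x=(a,v)$. Since $a^\top Sa=\min_vx^\top Gx$, the matrix $S$ is monotone in $G$. So is

$$x^\top G^\sharp x=x^\top Gx+\operatorname{tr}\big(S(\|a\|^2I-aa^\top)\big),$$

because $\|a\|^2I-aa^\top\succeq0$. The last term lies between $0$ and $\operatorname{tr}(G)\|a\|^2$, which gives the two bounds. Homogeneity is clear. □

We now define the objects that the algorithm maintains. List the matrices $\bar X_k$ for $k\in\mathcal K_j$, followed by $\bar M_{j1},\dots,\bar M_{jP}$, as $T_{j1},T_{j2},\dots$. For a symmetric matrix $Z$ of order $|\mathcal K_j|+P$, let

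$$\Phi_j(Z)=\sum_{a,b}z_{ab}\,T_{ja}T_{jb}^\top .$$

This map is linear and preserves the semidefinite order. Let $c_j(W)$ be the matrix $c$ formed from the rows of $W$ in group $j$. Then

$$\Phi_j\big(c_j(W)c_j(W)^\top\big)=\sum_{k\in\mathcal K_j}\bar E_k(W)\bar E_k(W)^\top. \tag{2}$$

**Definition 3.** *A* state *at threshold $\lambda>0$ assigns a matrix $Z_j\succeq0$ and a* budget *$b_j>0$ to each group. It determines*

$$F=\sum_j\Phi_j(Z_j),\qquad C=\lambda(\lambda I+F)^{-1},\qquad G_j=\big(\operatorname{tr}(T_{ja}^\top C\,T_{jb})\big)_{a,b}+\eta I .$$

*The state is* balanced *if $Z_j\succeq b_j(G_j^\sharp)^{-1}$ for all $j$. It is* settled *if, in addition, $g(G_j)\le b_j$ for all $j$.*

The matrix $C\preceq I$ damps the directions in which $F$ is large. We compare the damped cost of group $j$ with its cost under a competing subspace $V$:

$$e_j=\sum_{k\in\mathcal K_j}\Big(\|C^{1/2}\bar E_k(W)\|_F^2+\eta(1+\|w_k\|^2)\Big),$$

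$$h_j=\sum_{k\in\mathcal K_j}\Big(\|\Pi_V^\perp\bar E_k(W)\|_F^2+\eta(1+\|w_k\|^2)\Big).$$

Note that $e_j=\operatorname{tr}(c_j(W)^\top G_jc_j(W))>0$. Let $f_j$ be the contribution of group $j$ to $f(V,W)$. By lemma 1(a), $h_j\le2f_j$.

The following inequality is the core of the proof. It says that a competitor of rank $r$ can substantially beat the damping only on groups of small total budget.

**Lemma 3.** *In a balanced state, every $V$ with $\dim V\le r$, every $W$ and every set $\mathcal S$ of groups satisfy*

$$\sum_{j\in\mathcal S}b_j\le r\lambda+\sum_{j\in\mathcal S}b_j\frac{h_j}{e_j}.$$

*Proof.* Let $Y$ be the horizontal concatenation of the matrices $\sqrt{b_j/e_j}\,\bar E_k(W)$ for $j\in\mathcal S$ and $k\in\mathcal K_j$. By lemma 2(b) and balance,

$$\frac{b_j}{e_j}\,c_j(W)c_j(W)^\top\preceq b_j(G_j^\sharp)^{-1}\preceq Z_j .$$

By (2), $YY^\top\preceq F$. Hence $\|C^{1/2}Y\|^2\le\|C^{1/2}FC^{1/2}\|\le\lambda$.

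The $r$ largest squared singular values of $C^{1/2}Y$ therefore sum to at most $r\lambda$. The matrix $C^{1/2}\Pi_VY$ has rank at most $r$, so by the Eckart–Young theorem the remaining ones sum to at most $\|C^{1/2}\Pi_V^\perp Y\|_F^2$. Since $C\preceq I$,

$$\|C^{1/2}Y\|_F^2\le r\lambda+\|\Pi_V^\perp Y\|_F^2 .$$

Adding $\sum_{j\in\mathcal S}(b_j/e_j)\sum_{k\in\mathcal K_j}\eta(1+\|w_k\|^2)$ to both sides gives the claim. □

**Lemma 4.** *In a settled state, every subspace $U$ with $\|\Pi_U^\perp F\,\Pi_U^\perp\|\le2\lambda$ satisfies*

$$\min_{W'}f(U,W')\le\mathrm{OPT}_r+15\,r\lambda .$$

*Proof.* Let $(V,W)$ attain $\mathrm{OPT}_r$. Call group $j$ *near* if $e_j<6b_j$ and *far* otherwise. We choose $W'$ separately on the two kinds of groups.

On near groups we keep $W$. Lemma 2(b) and balance give $c_j(W)c_j(W)^\top\preceq6Z_j$. By (2), the sum of $\bar E_k\bar E_k^\top$ over these groups is at most $6F$. By lemma 1(b), they contribute at most

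$$\sum_{j\text{ near}}f_j+12\,r\lambda .$$

On far groups we take the weights that attain $g(G_j)$ in lemma 2(a). Since $\Pi_U^\perp(\lambda I+F)\Pi_U^\perp\preceq3\lambda I$, equation (1) gives $\Pi_U^\perp\preceq3C$. By lemma 1(a), group $j$ then contributes at most $3g(G_j)\le3b_j$. We bound these budgets by lemma 3, applied to the original pair $(V,W)$:

$$3\sum_{j\text{ far}}b_j\le3r\lambda+\frac12\sum_{j\text{ far}}h_j\le3r\lambda+\sum_{j\text{ far}}f_j .$$

Adding the two bounds proves the lemma. □

**Discussion** The far groups cannot be dispensed with. In the one-sided model, let there be $N$ groups, each a single zero column whose pattern is a different unit vector. Every coordinate axis is then the column space of the residuals for some $W$. As $\eta\to0$, no proper subspace is nearly optimal for all $W$ at once. Lemma 4 avoids this obstacle by abandoning the optimal weights where $F$ does not dominate their residuals, and lemma 3 shows that doing so is cheap. It remains to find a settled state in which $F$ has few eigenvalues above $\lambda$.

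## 3 A Monotone Balancing Algorithm

The algorithm draws on several known ideas. The damping matrix $C$ appears in ridge leverage scores [1, 5] and in reweighted least squares for rank minimization [15]. Repeatedly inverting the local Gram matrices is a form of the scaling used for Lewis weights [6], robust subspace recovery [12] and Brascamp–Lieb data [9]. Doubling the weight of unsatisfied constraints goes back to Clarkson [4]. Here the doubling is controlled by lemma 3, which keeps the rank independent of all condition numbers.

Fix the parameters

$$\Lambda=2\lceil\log_2J\rceil+5+\lceil480/\varepsilon\rceil,\qquad Q=1+\big\lceil(K+P)\log_2(8\Lambda J\tau/\eta)\big\rceil,\qquad\theta=\frac1{2Q}.$$

To allow rounding and sketching, the algorithm accesses the current matrices $G_j$ only through estimates with

$$G_j\preceq\tilde G_j\preceq(1+\theta)G_j. \tag{3}$$

By lemma 2(d), the same inequalities hold after applying $g$ or $\sharp$.

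A *run* at threshold $\lambda$ starts with $Z_j=0$ and $b_j=r\lambda/J$, and with all groups *active*. Each *round* performs the following two steps.

**Updates for $Z$** While some group $j$, active or not, violates $Z_j\succeq2b_j(\tilde G_j^\sharp)^{-1}$, set

$$Z_j\leftarrow4(1+\theta)^u\,b_j\,(\tilde G_j^\sharp)^{-1} \tag{4}$$

and recompute all estimates. Here $u$ is the number of earlier updates of $Z_j$ in this run. When the loop ends, the state is balanced by (3).

**Updates for $b$** Each active group with $g(\tilde G_j)\le b_j$ becomes inactive for good. The budgets of the other active groups are doubled. If now $\sum_jb_j>\Lambda r\lambda$, the run is aborted. If no group is active, the run finishes. Otherwise a new round begins.

**Computing $U$ and $W$** A finished run chooses a subspace $U$ such that

$$\|\Pi_U^\perp F\,\Pi_U^\perp\|\le2\lambda,\qquad\dim U\le\#\{\text{eigenvalues of }F\text{ above }\lambda\}. \tag{5}$$

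The span of the corresponding eigenvectors is one such choice. The run then minimizes $f(U,W)$ over $W$, which is a ridge regression for each relation.

We first show that every run terminates with a small subspace or aborts.

**Lemma 5.** *During a run, every $Z_j$ is nondecreasing, every $G_j$ is nonincreasing, and each group is updated at most $Q$ times. At all times,*

$$\operatorname{tr}(CF)\le8(P+1)\sum_jb_j. \tag{6}$$

*A finished run ends in a settled state and has $\dim U\le16(P+1)\Lambda r$.*

*Proof.* We show by induction that a group that has been updated $u\ge1$ times satisfies

$$Z_j\preceq4(1+\theta)^{u-1}b_j(G_j^\sharp)^{-1} \tag{7}$$

with the current $b_j$ and $G_j$. Let $Z_j'$ be the value assigned by (4). By (3),

$$4(1+\theta)^{u-1}b_j(G_j^\sharp)^{-1}\preceq Z_j'\preceq4(1+\theta)^ub_j(G_j^\sharp)^{-1}.$$

Hence $Z_j'\succeq Z_j$, by (7) or because $Z_j=0$. The update thus increases $F$ and decreases $C$, all $G_i$ and all $G_i^\sharp$. This only raises the right-hand sides of (7), as does doubling a budget. So (7) is maintained for every group.

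Next we count updates. An update happens only if $Z_j\not\succeq2b_j(\tilde G_j^\sharp)^{-1}$, and then $Z_j\not\succeq Z_j'/2$. Together with $Z_j\preceq Z_j'$, this shows that $\det Z_j$ at least doubles.

By lemma 2(d), $\eta I\preceq G_j^\sharp\preceq2\tau I$. So the first update gives $Z_j\succeq\frac{r\lambda}{J\tau}I$. For $u\le Q$ we have $(1+\theta)^u\le2$, so an update with index $u$ gives $Z_j\preceq\frac{8\Lambda r\lambda}{\eta}I$. Comparing determinants,

$$2^u\le(8\Lambda J\tau/\eta)^{K+P}.$$

Thus no update with $u=Q$ occurs.

It follows that always $Z_j\preceq8b_j(G_j^\sharp)^{-1}$. Lemma 2(c) now gives

$$\operatorname{tr}(CF)=\sum_j\operatorname{tr}\big((G_j-\eta I)Z_j\big)\le8(P+1)\sum_jb_j .$$

Every eigenvalue of $F$ above $\lambda$ contributes at least $\lambda/2$ to $\operatorname{tr}(CF)$, which bounds $\dim U$.

Finally, no budget changes in the last round of a finished run, so the final state is balanced. Each group had $g(G_j)\le b_j$ when it became inactive, and $g(G_j)$ has not increased since. □

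The next lemma shows that a run is not aborted unless its threshold is too small.

**Lemma 6.** *At all times during a run,*

$$\sum_jb_j\le(2\log_2J+5)\,r\lambda+16\,\mathrm{OPT}_r .$$

*Proof.* Let $(V,W)$ attain $\mathrm{OPT}_r$. The numbers $h_j$ do not depend on the state, and $\sum_jh_j\le2\,\mathrm{OPT}_r$. Budgets are doubled only from balanced states. Call a doubling of $b_j$ *heavy* if $e_j\ge2h_j$ in that state, and *light* otherwise.

Before any doubling we have $b_j<g(\tilde G_j)\le2g(G_j)\le2e_j$. A light doubling therefore adds less than $4h_j$. The amounts added to one budget grow geometrically, so all light doublings of group $j$ add less than $8h_j$. Over all groups they add at most $16\,\mathrm{OPT}_r$.

Now apply lemma 3 to the groups with a heavy doubling in a given round. Their budgets sum to at most $2r\lambda$, and this is the amount that they add. In round $t=0,1,\dots$, every active group has budget $2^tr\lambda/J$. Heavy doublings thus require $2^t\le2J$, so they occur in at most $\log_2J+2$ rounds. Adding the initial total $r\lambda$ gives the claim. □

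*Proof of theorem 1.* We have $\eta K\le\mathrm{OPT}_r\le\tau$. Perform a run for each threshold

$$\lambda=\frac{2^i\varepsilon\eta K}{15r},\qquad 0\le i\le\log_2\frac{\tau}{\eta K},$$

and return the finished run with the smallest objective. By lemma 5, its rank is at most $16(P+1)\Lambda r$.

One of these thresholds satisfies $15r\lambda\le\varepsilon\,\mathrm{OPT}_r<30r\lambda$. By lemma 6, the total budget of that run never exceeds $\Lambda r\lambda$. Active budgets double in every round, so the run finishes. By lemmas 5 and 4, its objective is at most $\mathrm{OPT}_r+15r\lambda\le(1+\varepsilon)\mathrm{OPT}_r$.

Every run has at most $JQ$ updates and $\log_2(\Lambda J)+2$ rounds. Supplementary material A.1 implements (3) and (5) within the stated time bounds. □

## 4 Applications

**Affine Rank Minimization** Take the one-sided model with $K=J=1$. For matrices $Y,M_1,\dots,M_P$ of any common shape, theorem 1 yields weights $\hat w$ and a matrix $\hat L$ of rank $O((P+1)r/\varepsilon)$ such that

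$$\Big\|Y-\sum_p\hat w_pM_p-\hat L\Big\|_F^2\le(1+\varepsilon)\Big(\Big\|Y-\sum_pw_pM_p-L\Big\|_F^2+\eta(1+\|w\|^2)\Big)$$

for all $w$ and all $L$ of rank at most $r$. This is the least-squares objective of [2, 16], with no condition on the regressors.

In particular, suppose that some $Y-\sum_pw_pM_p$ has rank $r$. Taking $\varepsilon=1$, we find a member of the same affine space within squared distance $2\eta(1+\|w\|^2)$ of a matrix of rank $O((P+1)r)$.

**Missing Entries** Let $Y\in\mathbb R^{N\times n}$ have at most $t$ hidden entries in each column, at arbitrary positions, and set these entries to zero. Write $\|\cdot\|_{\mathrm{obs}}$ for the Frobenius norm over the observed entries.

**Corollary 1.** *In polynomial time one can compute $\hat L$ of rank $O((t+1)\,r\,(1/\varepsilon+\log n))$ such that every $L$ of rank at most $r$ satisfies*

$$\|Y-\hat L\|_{\mathrm{obs}}^2\le(1+\varepsilon)\big(\|Y-L\|_{\mathrm{obs}}^2+\eta(n+\|L\|_F^2)\big).$$

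*Proof.* Use the one-sided model with one group per column. The patterns of a column are the unit vectors of its hidden rows, padded with zero vectors. The weights that fill in the hidden entries from $L$ show that $\mathrm{OPT}_r\le\|Y-L\|_{\mathrm{obs}}^2+\eta(n+\|L\|_F^2)$. Let $\hat L$ have columns $\Pi_UE_k(\hat W)$. The residuals agree with $Y$ on observed entries, so $\|Y-\hat L\|_{\mathrm{obs}}^2\le f(U,\hat W)$. □

For this problem, Musco, Musco and Woodruff [17] obtain rank $O(tr/\varepsilon)$ with additive error $\varepsilon\|Y\|_F^2$. In corollary 1 the additive term can be made exponentially small without increasing the rank.

**Recovering the Weights** Let $d=16(P+1)\Lambda r$. Let $\gamma$ be the smallest Frobenius distance from a combination $\sum_pv_pM_{jp}$, over all $j$ and all unit vectors $v$, to a matrix of rank at most $d+r$.

**Corollary 2.** *Every pair $(V,W)$ with $\dim V\le r$ satisfies $\gamma\,\|\hat W-W\|_F\le3\sqrt{f(V,W)}$.*

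*Proof.* The matrix $E_k(W)-E_k(\hat W)$ combines the patterns with coefficients $\hat w_k-w_k$. It lies within distance $\ell(V,E_k(W))^{1/2}+\ell(U,E_k(\hat W))^{1/2}$ of a matrix of rank at most $r+d$. Summing squares over $k$ and using the triangle inequality gives the bound $(1+\sqrt{1+\varepsilon})\sqrt{f(V,W)}$. □

On noiseless data, $f(V,W)=\eta(K+\|W\|_F^2)$. If no nontrivial combination of a group's patterns has rank at most $d+r$, the true weights are therefore recovered to any precision, and with them the latent part at its true rank $r$. The time depends on $\gamma$ only through $\log(1/\gamma)$. For large $N$ this covers the example of section 2, where $\gamma^2=N-d-1$.

## 5 Concluding Remarks

Whenever observable patterns allow a factorization of low rank, an efficient algorithm finds one of nearly the same loss. The rank grows by a factor linear in the number of patterns per relation, and this needs no assumption on the patterns or the noise.

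Some gaps remain. We do not know whether the term $\log J$ is necessary. Theorem 2 uses many groups, so it does not establish the linear dependence on $P$ when $J=1$. The analysis does not cover penalties on $A$ and $R_k$. Finally, our constants and polynomial factors are large, and we have not tested the algorithm experimentally.

## A Supplementary Material

### A.1 Computational Complexity of the Algorithm

**Deterministic version** Compute $G_j$ exactly and round it symmetrically with spectral error at most $\theta\eta/2$. Then add $(\theta\eta/2)I$. Since $\eta I\preceq G_j\preceq\tau I$, the result satisfies (3), and its bit length has a polynomial bound that does not depend on earlier steps. By (4), the same holds for $Z_j$.

For (5), diagonalize the quadratic form $F-\lambda I$ by symmetric Gaussian elimination. Let $U^\perp$ be spanned by the basis vectors with nonpositive diagonal entries. Then $\|\Pi_U^\perp F\,\Pi_U^\perp\|\le\lambda$, and Sylvester's law of inertia gives the required dimension. All remaining steps are rational linear algebra.

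**Linear-time version** Suppose that we have a low-rank matrix $\tilde F\succeq0$, in factored form, with

$$\tilde F\preceq F\preceq\tilde F+\theta\lambda I. \tag{8}$$

Then $\tilde C=\lambda(\lambda I+\tilde F)^{-1}$ satisfies $C\preceq\tilde C\preceq(1+\theta)C$. Using $\tilde C$ in place of $C$ therefore gives (3). The eigenvectors of $\tilde F$ with eigenvalues above $\lambda$ give (5).

To obtain (8), write $F=BB^\top$, where $B$ concatenates the matrices $[T_{j1}\;T_{j2}\cdots](Z_j^{1/2}\otimes I)$. Multiplying a vector by $B$ or $B^\top$ costs $(N+\mathrm{nnz})\,\mathrm{poly}(K,P)$ operations.

Put $D=8(P+1)\Lambda r$ and $s=400D/\theta$. If $N\le2s$, take $\tilde F=F$. Otherwise, let $\Omega$ be a standard Gaussian matrix of size $N\times(2s+1)$, let $\Pi$ project onto the range of $B^\top\Omega$, and set $\tilde F=B\Pi B^\top$. By [11, Theorem 10.6], with $\sigma_i$ the singular values of $B$,

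$$\mathbb E\,\|(I-\Pi)B^\top\|\le2\sigma_{s+1}+\frac{\mathrm e\sqrt{2s+1}}{s+1}\Big(\sum_{i>s}\sigma_i^2\Big)^{1/2}.$$

By (6), at most $2D$ of the $\sigma_i^2$ exceed $\lambda$, and the others sum to at most $2D\lambda$. Hence $\sigma_{s+1}^2\le4D\lambda/s$, and the expectation is at most $10\sqrt{D\lambda/s}=\sqrt{\theta\lambda}/2$. By Markov's inequality, (8) holds with probability at least $1/2$.

Enlarging the range of $\Pi$ only reduces the error. Pooling $q$ independent sketches therefore lowers the failure probability to $2^{-q}$. We use fresh sketches for each state, stop a run that exceeds $JQ$ updates, and take a union bound over the polynomially many states.

By the Woodbury identity, $\tilde C$ is the identity minus a matrix of low rank. The estimates $\tilde G_j$ thus need only inner products of sparse matrices and products of sparse with thin matrices. The same holds for the final regression, since $\ell(U,E)=\|E\|_F^2-\|A^\top EA\|_F^2$ for an orthonormal basis $A$ of $U$. This gives the operation count in theorem 1.

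### A.2 Proof of Theorem 2

We use the following result of [7]. For fixed $P\ge2$ and $\delta>0$, it is NP-hard to distinguish $(P+1)$-uniform hypergraphs with a vertex cover of size $s$ from those with no cover of size at most $(P-\delta/2)s$. By taking disjoint copies, we may assume $(P-\delta)(s+1)\le(P-\delta/2)s$.

Take one entity for each vertex and one further entity $*$, with unit vectors $u_v$ and $u_*$. Each edge $\{v_0,\dots,v_P\}$ forms its own group, with

$$X_k=u_{v_0}u_*^\top,\qquad M_{kp}=(u_{v_0}-u_{v_p})\,u_*^\top .$$

Its residuals are exactly the matrices $xu_*^\top$ in which $x$ is supported on the edge and has coordinate sum one. Put $r=s+1$.

If a cover of size $s$ exists, let $V$ be spanned by its unit vectors and $u_*$. For each edge, choose $x$ to be the unit vector of a covering vertex. This gives zero loss with $\|w_k\|\le1$, so $\mathrm{OPT}_r\le2\eta K$.

Conversely, let $U$ have dimension $d$. In a basis matrix of $U$, choose a set $I$ of $d$ rows with the largest absolute determinant. By Cramer's rule, every coordinate of a vector $y\in U$ is a combination of its coordinates in $I$, with coefficients in $[-1,1]$. Hence $\|y\|\le N\|y_I\|$.

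If no cover of size at most $d$ exists, then $I$ misses some edge. Let $xu_*^\top$ be any residual of that edge, and put $y=\Pi_Ux$. Since $x_I=0$, we have $\|y_I\|\le\|x-y\|$, and so $\|x\|\le(N+1)\|x-y\|$. As $\|x\|^2\ge1/(P+1)$, every $W$ satisfies

$$f(U,W)\ge\frac1{(P+1)(N+1)^2}$$

in both models.

Choose $\eta$ so that $2\alpha\eta K$ is smaller than this bound. The objective value of an output of rank at most $(P-\delta)r$ then distinguishes the two kinds of hypergraphs. □
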